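# A Sharp Spacing Threshold for Simple Loop Satisfiability on Square Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

The T-metacell reductions of arXiv:2202.02046 confine a loop between walls of clues. We ask how far apart the clues of a Simple Loop puzzle can be before the genre stops being hard. We answer this to within an additive constant for $n\times n$ grids whose shaded cells avoid the ten outermost rings of cells. If $n$ is large and the shaded cells are at taxicab distance at least $2\sqrt n+10$ from each other, then the puzzle is solvable exactly when it passes the checkerboard colouring test. With $2\sqrt n-10$ in place of $2\sqrt n+10$, satisfiability is NP-complete. It follows that satisfying Regional Yajilin is also NP-complete.

## 1 Introduction

Many pencil-and-paper puzzles ask for a single loop through the cells of a grid. The plainest is Simple Loop, in which some cells are shaded and the loop must visit all the others.

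Satisfying Simple Loop is NP-complete by the work of Itai, Papadimitriou and Szwarcfiter [1]. In [2], Tang showed that one type of gadget, the T-metacell, proves this and many similar results, and the framework has since been strengthened and applied to dozens of further genres [3, 4]. These gadgets rely on walls. Indeed, the main question left open in [2] concerns Regional Yajilin, where walls are awkward to build because shaded cells may not be adjacent.

At the other extreme, rectangles with one or two shaded cells have been analysed directly [5, 6, 7]. There are also polynomial-time algorithms for grid graphs with no holes [8] or boundedly many holes [9]. The closest result to ours concerns dominoes. Aldred, Anstee and Locke [10] considered deleting equally many black and white cells from an $n\times n$ checkerboard with $n$ even. They showed that a tiling survives if deleted cells of the same colour are at least $a\sqrt n+b$ apart, for suitable constants $a$ and $b$, and that the order $\sqrt n$ cannot be improved.

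In this paper we ask what happens to Simple Loop as its shaded cells are pulled apart. On square grids with a small clue-free margin, the genre stays NP-complete up to a spacing of $2\sqrt n-10$. By $2\sqrt n+10$, for large $n$, it is decided by counting colours. Section 2 states the result and develops a way of drawing loops among distant clues. Sections 3 and 4 treat the two sides of the threshold, and Section 5 considers two related genres.

## 2 Framework

### 2.1 Revisiting Simple Loop

**Rule:** Some cells of the grid are shaded. Join orthogonally adjacent unshaded cells into one loop that visits each unshaded cell exactly once.

Our grids consist of the cells $(x,y)$ with $0\le x,y<n$, where $(0,0)$ is at the bottom left, and the input has size $\Theta(n^2)$. A cell is *black* if $x+y$ is even and *white* otherwise, whether or not it is shaded. A loop alternates between the colours, so a solvable puzzle is *balanced*: it has equally many unshaded cells of each colour.

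An *edge* is a pair of adjacent cells. A *cover* is a set of edges meeting each unshaded cell twice and no shaded cell. Every cover is a union of disjoint loops, and a solution is a cover with just one loop.

### 2.2 Introducing Spaced Simple Loop

Call a puzzle *$d$-spaced* if any two shaded cells are at taxicab distance at least $d$, and every shaded cell has $10\le x,y\le n-11$. Some condition at the border is needed, since shading a cell next to a corner already spoils a puzzle.

**Theorem.**

1. *For all sufficiently large $n$, every balanced $(2\sqrt n+10)$-spaced $n\times n$ puzzle is solvable, and a solution can be found in polynomial time.*
2. *For all sufficiently large $n$, some balanced $(2\sqrt n-10)$-spaced $n\times n$ puzzle is unsolvable.*
3. *Deciding whether a balanced $(2\sqrt n-10)$-spaced $n\times n$ puzzle is solvable is NP-complete, where $n$ is part of the input.*

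Part 2 explains the constant, so we prove it first. The obstruction is a surplus of one colour that is too large to escape from its region, as is familiar from domino tilings (compare [10]).

Let $h=\lceil\sqrt n-5\rceil$. Shade the cells $(x,y)=(10+ih,10+jh)$ with $i,j\ge0$, $i+j$ even, $x\le n/2-h-1$ and $y\le n-12$. They are black and at least $2h$ apart. For large $n$ there are at least $\sqrt n/2$ values of $i$ and at least $\sqrt n+3$ values of $j$, so we have shaded more than $n/4+1$ cells. Now also shade their reflections in the vertical midline. If $n$ is odd, move the reflections up one row and omit one of them. The result is balanced and $2h$-spaced.

In the first $2\lfloor n/4\rfloor$ columns, unshaded white cells outnumber unshaded black cells by more than $n/4+1$. A cover would therefore need more than $n/2+2$ edges leaving this region from white cells. Only $\lceil n/2\rceil$ are available, which proves part 2.

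### 2.3 Creating Pipes

Divide the grid into $2\times2$ *blocks*, starting from the bottom left. A block containing a shaded cell is a *clue block*. Two neighbours of a shaded cell lie outside its block, and the blocks containing them are the *ports* of that cell. In all our applications the ports are distinct and are not clue blocks.

Let $R$ be a rectangle of blocks containing the ports of all its shaded cells. A *pipe* is a directed path of non-clue blocks of $R$, in which consecutive blocks share a side. A *pipe system* is a set of pipes satisfying the following conditions:

- (a) No block lies on two pipes.
- (b) The pipes start at exactly the ports of the black shaded cells of $R$. Each is regarded as arriving there from the corresponding clue block.
- (c) Every port of a white shaded cell of $R$ ends a pipe, which then passes into the corresponding clue block. Every other pipe ends by leaving $R$ through its top or right side.

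We draw a pipe system as follows. Whenever a pipe crosses a side of a block, including at its two ends, exactly one of the two edges across that side leads from a white cell to a black cell. Draw this edge.

Each block on a pipe now has a black entry cell and a white exit cell. These are adjacent, and we draw the three edges of the block other than the one between them. In a clue block, we draw the two edges that avoid the shaded cell. They form a path whose two ends are already joined to the two ports, one each. In every remaining block we draw all four edges.

Every unshaded cell of $R$ now meets exactly two drawn edges, and **at most one of them leaves its block**.

### 2.4 Merging Loops

Two different loops that use opposite edges of a $2\times2$ square of cells can be merged by a *switch*, which replaces those edges with the other two. Switching blocks together along a spanning tree is a standard device [11, 3], and Xie [7] combines switches with alternating paths to handle two shaded cells. We need it to work however tightly the pipes are packed.

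**Merging Lemma.** *Suppose that the edges of a cover meeting $R$ are the drawing of a pipe system. Then all loops meeting $R$ can be merged into one by switches inside $R$.*

*Proof.* Call two adjacent blocks of $R$ *linked* if the cover joins them, or if both use their edge along the common side.

Suppose two adjacent blocks are not linked, so that one of them omits its edge along the common side. This is not a clue block, because the omitted edges of a clue block face its ports. It therefore lies on a pipe, and the omitted edge joins its entry and exit cells. The pipe does not cross the common side, so its entering and leaving edges are both parallel to that side. We say that the block *runs along* the side.

Suppose the links do not connect all blocks of $R$. Choose a connected component, and call a side a *frontier* if it separates a block of that component from a block of $R$ outside it. Take a frontier whose midpoint minimises $x+y$, and let $P$ be its left or lower end. Some block runs along this frontier, and no pipe crosses the left or bottom side of $R$. Hence $P$ is interior to $R$.

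An even number of frontiers meet at $P$. By minimality none leads left or down from $P$, so the sides leading up and right are both frontiers. The block northeast of $P$ cannot run along either of them, since its pipe would then cross the other. Thus the northwest and southeast blocks run along them. Both send an edge to the cell immediately southwest of $P$, so that cell has two edges leaving its block. This is a contradiction.

Now consider the links in turn, and switch across the common side whenever the two blocks lie on different loops. The unshaded cells of each block always lie on one loop, and switches at different links remove different edges. Since the links connect $R$, only one loop meets $R$ at the end. ∎

## 3 Solvability Above the Threshold

This section proves part 1. Put
$$r=\sqrt n,\qquad d=2r+10,\qquad m=\lfloor n/2\rfloor,\qquad \rho=\lfloor r/4\rfloor,$$
and consider a balanced $d$-spaced puzzle with $n$ large. All error terms are uniform over such puzzles. Two shaded cells differ by at least $r+5$ in some coordinate. Hence two clue blocks are at least $2\rho+2$ king's moves apart in the grid of blocks.

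### 3.1 Routing the Pipes

Let $R$ be the whole $m\times m$ grid of blocks. Let $A$ and $B$ be the sets of ports of the black and white shaded cells respectively.

If $n$ is odd, the top row and right column of cells lie outside $R$. Draw a path along them from $(0,n-1)$ to $(n-1,0)$, and add the top-left and bottom-right blocks of $R$ to $B$. We call these two blocks *corner ports*. Pipes leaving them upwards and rightwards, respectively, attach to the two ends of the path.

For either parity of $n$, balance gives $|A|=|B|$. Call this number $t$. The open taxicab discs of radius $d/2$ about the shaded cells are disjoint, have area $d^2/2$, and lie in a square of side $n+d$. Since $n/d=r/2-5/2+o(1)$, we obtain
$$t\le t_0:=2\left(\frac nd+1\right)^2+1=\frac n2-3r+o(r).\tag{1}$$

Let $\Gamma$ be the graph of non-clue blocks, in which blocks sharing a side are adjacent. It is 2-connected, since it is a connected plane graph with every face bounded by a cycle.

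Any $t$ disjoint paths from $A$ to $B$ in $\Gamma$ form a pipe system, and the Merging Lemma then gives a solution. If such paths exist, a maximum flow computation finds them. If they do not, Menger's theorem gives a set $X$ of fewer than $t$ vertices meeting every path from $A$ to $B$. We show that there is no such $X$.

### 3.2 Finding the Main Component

We use Steinhaus's chessboard theorem [12]. It says that if some squares of a board are blocked, then either a king can travel from top to bottom on blocked squares, or an orthogonal path of unblocked squares joins the left and right sides. Here the blocked squares are the blocks of $X$ and the clue blocks.

A king's path from top to bottom visits at least $m$ distinct blocks. At most $m/(2\rho)+1=r+O(1)$ of its first $m$ blocks are clue blocks. A blocked king's path would thus give $|X|\ge n/2-r-O(1)$, contrary to (1).

So $\Gamma-X$ contains a path from left to right, and likewise one from top to bottom. These paths meet, and we let $G$ be the component containing them. Since $X$ separates $A$ from $B$, one of those two sets is disjoint from $G$. Call it $T$.

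A *pocket* is an orthogonally connected component of the set of all blocks outside $G$, including clue blocks and blocks of $X$. Because of the two crossing paths, no pocket touches opposite sides of $R$. We will prove that every pocket $U$ satisfies
$$|T\cap U|\le|X\cap U|.\tag{2}$$
Summing over the pockets then gives $t\le|X|$, the desired contradiction.

### 3.3 The Shape of a Pocket

Fix a pocket $U$, and let $\partial U$ be the set of its blocks that are adjacent to a block outside $U$. Such an outside block is in $G$, so every block of $\partial U$ is in $X$ or is a clue block. Write $k=|X\cap U|$ and $s=|\partial U|$. We first show that
$$s\le k+1+k/\rho.\tag{3}$$

This is clear if $\partial U$ contains at most one clue block. Otherwise, take a clue block in $\partial U$ and an integer $1\le\ell\le\rho$. Consider the blocks of $R$ exactly $\ell$ king's moves from it. This ring is connected, since it is too small to overhang opposite sides of $R$. It meets $U$, which reaches another clue block. It also meets $G$, which is adjacent to the centre and reaches all sides of $R$. The ring therefore contains a block of $\partial U$, and this block must be in $X$. All these rings are disjoint, so $\partial U$ has at most $k/\rho$ clue blocks. This proves (3).

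Next, choose block coordinates $(i,j)$, reflecting them if necessary, so that $U$ misses the top and right sides. Let $i_0$ and $j_0$ be the least coordinates occurring in $U$. We claim that $U$ lies in the triangle
$$i\ge i_0,\qquad j\ge j_0,\qquad (i-i_0)+(j-j_0)\le s-1.\tag{4}$$

Let $(i_1,j_1)\in U$ maximise $i+j$. Select the highest block of $U$ in each column $i_0\le i\le i_1$, and the rightmost block of $U$ in each row $j_0\le j<j_1$. These exist because $U$ is connected, and they lie in $\partial U$.

Suppose some $(i,j)$ is selected twice. Then $j<j_1$, and hence also $i<i_1$. A path in $U$ from $(i_1,j_1)$ to $(i,j)$ must leave the open quadrant northeast of $(i,j)$. It first does so at a block above $(i,j)$ in its column or to the right of it in its row, contradicting the selection. Thus $s\ge(i_1-i_0+1)+(j_1-j_0)$, which proves (4).

### 3.4 Counting the Ports in a Pocket

Let $p$ be the number of shaded cells with a port in $T\cap U$. A pocket contains at most one corner port, so $|T\cap U|\le2p+1$. We prove (2) in three cases.

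**Case $k\le1$.** The graph $\Gamma-(X\cap U)$ is connected, but it contains no block of $\partial U$. Since it contains $G$, it contains no block of $U$. Hence $T\cap U\subseteq X$.

**Case $k\ge2$ and $p\le1$.** Here (2) can fail only if $k=2$ and $U$ contains both a corner port and the port of a shaded cell. By (3) and (4), $U$ is then at most three blocks wide. The clue-free margin makes this impossible.

**Case $p\ge2$.** Ports of different shaded cells are at least $2\rho$ king's moves apart. So (4) gives $s\ge2\rho+1$, and (3) gives $k\ge\rho$. We also have $k<t_0<n/2$, so (3) gives $s\le k+2r+O(1)$.

By (4), the $p$ shaded cells lie in a right isosceles triangle with axis-parallel legs of length $2s+O(1)$. Their taxicab discs of radius $d/2$ lie in a similar triangle whose legs are longer by $3d/2$. Comparing areas,
$$p\le\left(\frac{2s+O(1)}d+\frac32\right)^2\le\left(\frac{2k}d+\frac72+o(1)\right)^2.$$
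For large $n$ it follows that
$$|T\cap U|\le f(k):=2\left(\frac{2k}d+\frac{15}4\right)^2+1.$$

Now $f(\rho)=O(1)$, so $f(\rho)\le\rho$. At the other end of the range, (1) gives $2t_0/d=n/d-3+o(1)$. Hence $2t_0/d+15/4<n/d+1$, and so $f(t_0)<t_0$. Since $f$ is convex, $f(k)\le k$ throughout $\rho\le k\le t_0$.

This proves (2), and with it part 1.

## 4 NP-Completeness Below the Threshold

A solution can be checked in $O(n^2)$ time by following the loop, so the problem is in NP.

For hardness, we reduce from the following packing problem. We are given positive integers $a_1,\dots,a_q$, $b$ and $C$ in unary, with $S:=\sum a_j=bC$. We must decide whether the $a_j$ can be divided among $b$ bins so that each bin has total $C$. This is NP-complete because it includes 3-Partition, which is strongly NP-complete [13]. By scaling, we may assume that every $a_j$ is a multiple of 4.

The reduction brings the obstruction of subsection 2.2 exactly to its limit. This forces most of the edges in a central strip, and a few distant shaded cells in the strip then encode the packing problem.

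### 4.1 Marked Edges

We use the description of covers by flows, in which a saturated cut fixes every edge across it; see Sheffield [9]. The form below is the lattice-path picture of the six-vertex model [14].

Let $n$ be even. Add edges from the border cells to the cells just outside the grid, and regard these edges as unused. Direct every edge rightwards or upwards. Given a set of used edges, call an edge *marked* if

- it starts at a black cell and is used, or
- it starts at a white cell and is unused.

The marks determine the used edges. Directly from the definition, the used edges form a cover exactly when:

- each unshaded cell has equally many marked edges entering and leaving it;
- each white shaded cell has two marked edges leaving and none entering;
- each black shaded cell has two marked edges entering and none leaving.

At any height between rows, call a column *full* if its vertical edge there is marked, and *empty* otherwise. At both the bottom and the top of the grid, the full columns are exactly the even ones. Also, $n/2$ marked edges enter the grid from the left. So in any cover, the number of marked edges crossing a vertical grid line is
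$$n/2+2N_{\rm white}-2N_{\rm black},\tag{5}$$
where $N_{\rm white}$ and $N_{\rm black}$ count the shaded cells of each colour to the left of the line.

Consider unshaded cells that meet no marked horizontal edge. Such a black cell is joined to its left neighbour and not its right, and such a white cell to its right neighbour and not its left. The black cell is also joined upwards if its column is full, and downwards if it is empty. This gives the following rule.

**Strand rule.** *A strand of the cover moving rightwards through such cells rises one row in each full column and drops one row in each empty column.*

### 4.2 Creating the Frames

Let $h=4g$ be a large multiple of 4, to be fixed in subsection 4.4, and put $n=h(h+8)$. Then $2h>2\sqrt n-8$, so it suffices to construct a $2h$-spaced puzzle. The first $h^2/2+2h$ columns form the *left frame*, the next $4h$ form the *strip*, and the rest form the *right frame*.

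Divide the left frame into bands of $h$ rows, numbered $k=0,\dots,h+7$. Let $\varepsilon_k\in\{0,1\}$ be the parity of $k$. In band $k$, shade the cells
$$\big((2i+1+\varepsilon_k)h-1,\ \ kh+h/2-1\big),\qquad 0\le i<g.$$
These are $n/4$ black cells in total. They are at least $2h$ from each other and from the strip. The right frame is the mirror image of the left, so its shaded cells are white.

The left frame has a pipe system. Number the block rows of a band from $0$ to $2g-1$. Its $i$th shaded cell is the top-right cell of a block in row $g-1$, so its ports lie above and to the right of that block. Lead one pipe from the upper port up to row $2g-1-i$, and the other from the right port down to row $i$. Then lead both rightwards out of the frame.

These pairs of pipes are nested, and hence disjoint. One pipe leaves in every block row, so their drawing crosses into the strip in exactly the even rows of cells. The mirror image does the same for the right frame.

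### 4.3 Creating the Lanes

From now on, number the columns of the strip from $0$ to $4h-1$. This does not change any colours. We reserve the following groups of columns, called *lanes*:

- two *end lanes*, consisting of columns $0,1,2$ and columns $3h,3h+1,3h+2$;
- for each $j$, an *item lane* consisting of columns $c_j,\dots,c_j+a_j$, where $c_1=4$ and $c_{j+1}=c_j+a_j+2$.

Every shaded cell of the strip will lie in a lane, and every lane will contain equally many shaded cells of each colour. Hence the puzzle is balanced. By (5), no marked edge crosses either side of the strip, and **every marked horizontal edge in the strip lies within a lane**. A column outside the lanes is therefore always full if it is even, and always empty if it is odd.

A *fill at $x$* is a white shaded cell $(x,y)$, and a *drain at $x$* is a black shaded cell $(x+1,y)$. In either case, the edge from the white cell $(x,y)$ to $(x+1,y)$ is marked. Every other marked horizontal edge in the strip is called a *step*. Fills and drains are chosen by the reduction, whereas steps are chosen by the solver.

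Read a lane from bottom to top. When one of these three features is alone in its row of the lane, the conditions of subsection 4.1 say the following:

| Feature | Columns $x,x+1$ just below | Columns $x,x+1$ just above |
|---|---|---|
| Fill at $x$ | empty, empty | full, full |
| Drain at $x$ | full, full | empty, empty |
| Step from $x$ to $x+1$ | full, empty | empty, full |

All other columns of the lane are unchanged.

The *load* of a lane is its number of full columns, and its *weight* is the sum of their column numbers. A fill at $x$ raises the load by $2$ and the weight by $2x+1$. A drain at $x$ lowers them by the same amounts. A step preserves the load and raises the weight by $1$. These changes add up even when features share a row, as one sees by summing the conditions of subsection 4.1 along the row, with multipliers $1$ and $x$ respectively.

### 4.4 The Gadgets

We place fills and drains on successive *levels*, from bottom to top. Each gets a level to itself, except where stated.

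**Opening.** In an end lane with first column $c$, place a drain at $c+1$. In item lane $j$, place drains at $c_j+3,c_j+7,\dots,c_j+a_j-1$.

**Island.** This uses three levels. The first has a fill at $3h$. The second, called its *active level*, has both a fill at $0$ and a drain at $3h$. The third has a drain at $0$.

**Checkpoint.** For each $j$ and each $x=c_j+1,\dots,c_j+a_j-2$, place a fill at $x$, followed immediately by a drain at $x$.

**Closing.** In an end lane with first column $c$, place a fill at $c$. In item lane $j$, place fills at $c_j,c_j+4,\dots,c_j+a_j-4$.

The strip consists of the opening, then $b$ groups of $C$ islands with a checkpoint between consecutive groups, and then the closing. Each lane has equally many fills and drains, as promised.

Let $L$ be the total number of levels, which does not depend on $h$, and set $h=100(S+L)$. Level $\ell$, for $1\le\ell\le L$, consists of the rows within $h$ of row $3h\ell$. We put its shaded cell in row $3h\ell$ or $3h\ell+1$, whichever gives the required colour. On an active level, the fill is placed in this way and the drain is placed $S+2$ rows lower.

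Shaded cells on different levels are more than $2h$ rows apart, and the two on an active level are more than $2h$ columns apart. All shaded cells respect the margin. The puzzle is therefore $2h$-spaced, and it can be built in polynomial time.

We will need one estimate. Outside the first $2S+4$ columns and the right end lane, full and empty columns alternate. So a strand that obeys the strand rule outside the lanes, and moves at most one row per column inside them, has vertical extent at most
$$2S+10.\tag{6}$$
This is much less than $h$.

### 4.5 From a Loop to a Packing

Suppose the puzzle has a solution. Call the rows between the opening and the closing the *middle*.

Item lane $j$ begins with load $a_j/2+1$ and has $a_j/4$ drains in the opening. It thus enters the middle with a single full column, which we call its *token*. The end lanes enter the middle empty.

Within the middle, the fills and drains of each lane cancel in pairs. The number of steps a lane has there is therefore its total gain in weight. This is $0$ for an end lane. For item lane $j$ it is the distance moved by the token, which is at most $a_j$. Hence **the middle has at most $S$ steps**.

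We claim that every active level contains a step. Suppose one does not, and let its fill be $(0,y)$. By the table, the cell $(1,y)$ is joined both upwards and downwards. Its two strands enter column $2$ in rows $y\pm1$.

At the bottom of the grid, exactly half of the columns $2,\dots,3h-1$ are full. On this level, column $2$ is empty and item lane $j$ has lost $a_j/2$ full columns. Empty columns therefore outnumber full ones by $S+2$. By (6) the two strands stay within the level, and by the strand rule they enter column $3h$ in rows $y-S-2\pm1$.

The drain forces the cell $(3h,y-S-2)$ to be joined both upwards and downwards. This closes a loop inside the strip, as in Figure 1, which is impossible in a solution.

```
      o-o
      | |
    o-o o-o                o-o o-o
    |     |                | | | |
  o-o o-o o-o            o-o o o o-o
  |   | |   |            |   | |   |
 -o o-o o-o o-          -o o-o o-o o-
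    |     |                |     |
  # o o-o o #            # o o-o o #
    | | | |                | | | |
    o-o o-o                o-o o-o
```

*Figure 1: An active level, shortened to one full and one empty column between the fill and the drain. Shaded cells are shown as #. Without a step there is a closed loop (left). One step joins it to the strand above (right).*

There are $S$ active levels. So each has exactly one step, and the middle has no other steps. Moreover, item lane $j$ has exactly $a_j$ steps, and its token travels from $c_j$ to $c_j+a_j$.

In particular, a checkpoint contains no steps. Each of its fills therefore requires two empty columns, and the following drain restores them. So at a checkpoint, token $j$ is in none of the columns $c_j+1,\dots,c_j+a_j-1$. It has made either none of its steps or all of them.

Thus all $a_j$ steps of lane $j$ occur in one group of islands. Put item $j$ in the corresponding bin. Every group has exactly $C$ steps, so this is a valid packing.

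### 4.6 From a Packing to a Loop

Given a packing, assign to item $j$ exactly $a_j$ islands from the group corresponding to its bin, using every island once. Place steps as follows.

- (a) Two rows below each opening drain at $x$, place a step from $x-1$ to $x$.
- (b) On each active level, suppose the token of the assigned item is in column $x$. Consider the closed loop that would form without a step. Place the step on the edge by which the upper strand of that loop passes from column $x$ to column $x+1$.
- (c) Two rows above each closing fill at $x$, place a step from $x+1$ to $x+2$.

Every feature finds its columns as the table requires. The opening leaves the end lanes empty and token $j$ in column $c_j$. At every checkpoint, each token is at one end of its lane. The closing finds token $j$ in column $c_j+a_j$ and refills exactly the other even columns.

The resulting edges cross both sides of the strip in exactly the even rows. Together with the pipes of subsection 4.2, they form a cover. We show that none of its loops lies entirely within the strip.

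Call a cell of the strip a *tip* if both its used edges are vertical. No cell meets two marked horizontal edges. Steps of types (a) and (c) start at black cells, so both their ends have two horizontal used edges. Steps of type (b) start at white cells, so both their ends are tips. The only other tips are the unshaded ends of the marked horizontal edges of fills and drains. Hence an active level has four tips, and every other level has one.

For this paragraph, direct the used horizontal edges rightwards and the used vertical edges from black to white. Every unshaded cell other than a tip then has one incoming and one outgoing edge. Between tips, a strand therefore keeps its horizontal direction and moves at most one row per column. So a loop inside the strip has at least two tips. By (6) they all lie on one level, which must be active.

On an active level, the step removes one edge from the closed loop in (b). It changes columns $x$ and $x+1$ only above that edge, so the rest of the loop survives as a path containing all four tips. From its two ends, one strand continues up and then leftwards, and the other up and then rightwards. Neither can meet another tip, so they reach the two sides of the strip.

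Every loop of the cover thus meets a frame, and some loop meets both. Apply the Merging Lemma to the left frame, and its mirror image to the right frame. The result is a single loop. This proves part 3 and completes the proof of the theorem.

## 5 Related Genres

### 5.1 Regional Yajilin

**Rules:** The grid is divided into regions, some of them numbered. Shade cells, no two orthogonally adjacent, so that each numbered region has that many shaded cells. Then draw one loop through exactly the unshaded cells.

A solution can be checked in $O(n^2)$ time. Given a puzzle from Section 4, make each shaded cell a region numbered 1. The remaining cells are connected, and we make them a single region numbered 0. This forces the original shading, in which no two shaded cells are adjacent, so the two puzzles have the same solutions.

Hence satisfying Regional Yajilin is NP-complete, even on square grids whose shading is forced and $(2\sqrt n-10)$-spaced. This answers the main open question of [2].

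### 5.2 Barred Simple Loop

**Rules:** Some edges are barred. Draw one loop through all cells without using a barred edge.

Satisfiability is NP-complete in general (see [2]), but here there is no threshold of order $\sqrt n$. Suppose that $n$ is even, that the barred edges avoid the ten outermost rings, and that their midpoints are at taxicab distance at least 10. Then the spanning-tree construction [11] always gives a solution.

Indeed, start with a four-cell loop in every block. Each barred edge belongs to exactly one possible switch between adjacent blocks. That switch is required if the edge lies within a block, and forbidden otherwise. The required switches form a matching in the grid of blocks, and each forbidden switch can be bypassed by three permitted ones. So some spanning tree contains all required switches and no forbidden ones, and switching along it solves the puzzle.

The difference is that an isolated bar can be avoided locally, whereas a shaded cell creates a colour surplus that may have to be carried across the grid.

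## 6 Limitations and Closing Remarks

The theorem leaves a window of width 20, and we have not tried to optimise either end of it or the margin. It would be interesting to know whether the genre passes from always solvable (when balanced) to NP-complete in a single unit of spacing, or whether there is an intermediate range.

Our spacing condition applies to all pairs of shaded cells. The domino theorem of [10] restricts only pairs of the same colour, so part 1 does not contain it. We do not know whether $2\sqrt n$ remains the threshold for loops if shaded cells of opposite colours need only be a constant distance apart.

Finally, the reduction does not preserve the number of solutions, so it does not give ASP-completeness in the manner of [3]. Whether a puzzle this close to the threshold can have a unique solution is a further question.
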